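# SLOW DYNAMICS OF THE PARTIAL REGULARIZATION OF THE SUM OF TWO MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $A$ and $B$ be maximal monotone on $\mathbb R^n$, and let $A+B$ have a zero. Partial regularization alternates their resolvents with small nonincreasing parameters $\lambda_k$. We determine the motion of the iterates in the time $\sum\lambda_k^2$. As the parameters tend to zero, and once a rigid rotation is removed, every limit is a trajectory of the gradient flow of one convex function, a mean of squared norms of multipliers. No smoothness or qualification condition is needed. We deduce which problems admit a sequence $\lambda_k\downarrow0$ giving convergence without averaging from every starting point and index. When $A+B$ is maximal, such a sequence exists if and only if there is a multiplier of least norm or all trajectories of $\dot x+(A+B)x\ni0$ converge. Already in $\mathbb R^5$, no deterministic rule based on the past iterates succeeds on all these problems.*

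## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on the Euclidean space $X=\mathbb R^n$. We study the problem

$$\text{Find } x\in X \text{ such that } 0\in Ax+Bx, \tag{P}$$

whose solution set $S$ is always assumed nonempty. The elements of $Y(x)=Ax\cap(-Bx)$ are the *multipliers* of $x$. We denote by $S^*$ the set, possibly empty, of solutions having a multiplier whose norm is least among all multipliers of all solutions.

Mahey and Pham Dinh Tao [12] replace $A$ by its Moreau-Yosida approximation $A_\lambda$. They solve the problem $(P_\lambda)$: $0\in A_\lambda x+Bx$ by alternating the two resolvents, and then reduce $\lambda$. Listing all the inner iterations gives

$$z_k=(I+\lambda_kA)^{-1}x_k,\qquad x_{k+1}=(I+\lambda_kB)^{-1}z_k, \tag{1}$$

with nonincreasing parameters. They prove that if (P) has a unique solution and the solutions $x_\lambda$ of $(P_\lambda)$ exist and stay bounded, then $A_\lambda x_\lambda$ tends to the multiplier of least norm.

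A solution of (P) is in general not a fixed point of (1), so an iterate which has reached $S$ keeps moving. Nor does (1) preserve the undamped oscillations of $\dot x+(A+B)x\ni0$. Our question is: **what law governs this residual motion?** It involves two clocks,

$$t_k=\sum_{i<k}\lambda_i,\qquad \tau_k=\sum_{i<k}\lambda_i^2 .$$

The results we know for general operators leave it open. Trotter's formula [4] describes the iterates for bounded $t_k$, when $\tau_k$ is still negligible; see also [2] for under-relaxed compositions. Lions [10] and Passty [13] obtain ergodic convergence when $t_k\to\infty$ and $\tau_k$ stays bounded, and the splitting results of [1] also use square-summable steps. Bauschke, Combettes and Reich [3] fix $\lambda$ and let $k\to\infty$. The role of $\tau_k$ for a single operator was found by Brezis and Lions [5].

For smooth vector fields, corrections of the relevant order are known from modified equations: see Lu [11] for the proximal point method, Rosca et al. [16] for games, and Smith et al. [17] for sums of gradients, where the squared norms of the individual gradients appear. In the linear case, averaging a second-order term over a unitary group is the mechanism of Davies' weak coupling limit [8]. The computations in [11, 16, 17] differentiate the operators, whereas ours may be multivalued and their sum need not be maximal.

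We construct a skew matrix $R$ and a convex function $E$, and prove that for small parameters

$$x_k\approx e^{-t_kR}\,\zeta(\tau_k),\qquad \dot\zeta\in-\partial E(\zeta)$$

on compact intervals of positive slow time $\tau$ (Theorem 1). On $S$, the value $E(x)$ is half the least squared norm of a multiplier of $x$. So the residual motion is a steepest descent, even when neither operator derives from a potential. The selection of the least multiplier in [12] is the stationary case of this law.

The conclusion of [12] conjectures that (1) needs very slowly decreasing parameters to converge without averaging, and its section 6 asks for a test telling when to reduce $\lambda$. Theorem 2 characterizes the problems for which a suitable sequence exists at all. Theorem 3 shows that no test based on the iterates works for all of them.

## 2. PRELIMINARY RESULTS

After a translation we assume $0\in S$, and we fix $y^0\in Y(0)$. We also fix a maximal monotone extension $M$ of $A+B$. The following facts are in Brezis [4]; for the last assertion of part 3, see also Bruck [6].

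**PROPOSITION 1:**

1. *$M$ generates a continuous semigroup of nonexpansive maps $U(t)$ on the convex set $\overline{D(M)}$. Every absolutely continuous solution of $\dot x+Mx\ni0$ is $U(t)x(0)$. If $U(t)x$ has right derivative $-w$ at $t=0$, then $w\in Mx$.*
2. *If $x^j\to x$ strongly and $a^j\to a$ weakly in $L^2(0,\ell;X)$, and $a^j\in Ax^j$ a.e., then $a\in Ax$ a.e.*
3. *Let $E$ be proper, convex and lsc. The semigroup generated by $\partial E$ on $\overline{\operatorname{dom}E}$ is $\Gamma(\tau)u=\lim_N(I+\frac\tau N\partial E)^{-N}u$. For $\tau>0$, a trajectory $\zeta$ satisfies $-\dot\zeta\in\partial E(\zeta)$ a.e., and $E(\zeta)$ is finite and locally absolutely continuous with derivative $-\|\dot\zeta\|^2$. If $E$ has a minimizer, $\zeta$ converges to one.*
4. *If $A+B$ is maximal and $x\in\overline{D(A+B)}$, then $[(I+\frac tkB)^{-1}(I+\frac tkA)^{-1}]^kx\to U(t)x$, uniformly for bounded $t$.*

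The next statement is a finite dimensional form of a theorem of Dafermos and Slemrod [7]. We include a proof because we need a single matrix for all trajectories.

**PROPOSITION 2:** *There are a closed convex set $K$ with $S\subset K\subset\overline{D(M)}$, a skew matrix $R$ vanishing on $K^\perp$, and a map $\Pi:\overline{D(M)}\to K$ such that:*

1. *$U(t)=e^{-tR}$ on $K$. The closure $\mathbb T$ of $\{e^{-tR}:t\ge0\}$ is a compact commutative group which preserves $K$.*
2. *$\|U(t)x-e^{-tR}\Pi x\|\to0$ as $t\to\infty$, uniformly for bounded $x$.*

*Proof:*

1. The maps $U(t)$ are nonexpansive and fix $0$. By Ascoli's theorem there are $s_i\to\infty$ with $d_i=s_{i+1}-s_i\to\infty$ such that $U(s_i)$ converges pointwise to a nonexpansive map $\Phi$. Put $K=\{x:U(d_i)x\to x\}$. This set is closed, contains $S$ and is stable under $U(t)$. It contains the range of $\Phi$, since
$$\|U(d_i)\Phi x-\Phi x\|\le\|\Phi x-U(s_i)x\|+\|U(s_{i+1})x-\Phi x\|.$$
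It is convex: if $w$ lies between $x,x'\in K$, a cluster point of $U(d_i)w$ is no farther than $w$ from $x$ and from $x'$, so it equals $w$.

   For $x,x'\in K$, the nonincreasing function $\|U(t)x-U(t)x'\|$ returns to its initial value along $d_i$, so it is constant. Thus $U(t)$ preserves inner products on $K$. It extends uniquely to an orthogonal matrix which is the identity on $K^\perp$. These matrices form a continuous semigroup, so they equal $e^{-tR}$ with $R$ skew. As $e^{-d_iR}\to I$, the set $\mathbb T$ contains $e^{tR}$ too, and is a group.

2. Let $g$ be a cluster point of $e^{s_iR}$ and put $\Pi=g\Phi$. The function $\|U(t)x-U(t)\Pi x\|$ is nonincreasing in $t$ and tends to $0$ along a subsequence of $s_i$. It is $2$-Lipschitz in $x$, which gives the uniformity. ∎

Note that $R$ vanishes on $S$. Let $dg$ be the Haar probability of $\mathbb T$. By Weyl's theorem, the time average of a continuous function along $e^{-tR}$ is its integral over $\mathbb T$. We put

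$$q(a,b)=\tfrac14\big(\|a\|^2+\|b\|^2\big),\qquad G=\{(x,a,b): a\in Ax,\ b\in Bx,\ a+b=Rx\},$$

and, with $\min\emptyset=+\infty$,

$$E_0(x)=\min\{q(a,b):(x,a,b)\in G\},\qquad E(x)=\int_{\mathbb T}E_0(gx)\,dg. \tag{2}$$

Finally, $\mathcal D$ denotes the closure of $\operatorname{dom}E$.

**PROPOSITION 3:**

1. *$G$ is closed and convex. The functions $E_0$ and $E$ are nonnegative, proper, convex and lsc, and $E$ is $\mathbb T$-invariant.*
2. *If $Rx=0$, then $E(x)=\frac12\min\{\|y\|^2:y\in Y(x)\}$. The set of minimizers of $E$ is $S^*$.*
3. *If $A+B$ is maximal, then $K\subset\mathcal D$.*

*Proof:*

1. Convexity of $G$ is that of the extended solution set of Eckstein and Svaiter [9]. For two points of $G$, the nonnegative numbers $\langle a-a',x-x'\rangle$ and $\langle b-b',x-x'\rangle$ add up to $\langle R(x-x'),x-x'\rangle=0$, so both vanish. Hence for $\alpha\in Au$ the function $\langle a-\alpha,x-u\rangle$ is affine on the segment joining $(x,a)$ to $(x',a')$, and so is nonnegative there. By maximality this segment lies in the graph of $A$. The same holds for $B$. The rest follows from closedness of the graphs, coercivity of $q$, Fatou's lemma and $(0,y^0,-y^0)\in G$.

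2. The formula is immediate. Next, $q(a,b)=\frac18\|a+b\|^2+\frac18\|a-b\|^2$, so $E_0(x)-\frac18\|Rx\|^2$ is convex and lsc. The point $\bar x=\int gx\,dg$ satisfies $R\bar x=0$, and Jensen's inequality gives $E(x)\ge\frac18\|Rx\|^2+E(\bar x)$. So minimizing $E$ is the same as minimizing it on $\ker R$.

3. By Proposition 1.1, $Rx\in(A+B)x$ for $x\in K$. Thus $E_0$ is finite on $K$, and continuous on its relative interior. That set is $\mathbb T$-invariant, so $E$ is finite on it. ∎

From now on $\Gamma(\tau)$ is the semigroup generated by $\partial E$ on $\mathcal D$. It commutes with $\mathbb T$.

## 3. COMPARISON TECHNIQUES

We write (1) as

$$z_k=x_k-\lambda_ka_k,\quad a_k\in Az_k,\qquad x_{k+1}=z_k-\lambda_kb_k,\quad b_k\in Bx_{k+1},$$

and we put

$$\xi_k=e^{t_kR}x_k,\qquad q_k=q(a_k,b_k),\qquad W(p,r)=\sum_{p\le k<r}\lambda_k^2q_k .$$

If $\alpha\in Au$, expanding the square and using monotonicity gives

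$$\tfrac12\|z_k-u\|^2-\tfrac12\|x_k-u\|^2+\tfrac12\lambda_k^2\|a_k\|^2\le-\lambda_k\langle\alpha,z_k-u\rangle. \tag{3}$$

The step on $B$ satisfies the analogous inequality. Add the two with $u=0$ and the multipliers $y^0$, $-y^0$. The right-hand side becomes $-\lambda_k^2\langle y^0,b_k\rangle\le\lambda_k^2(\|y^0\|^2+q_k)$, whence

$$\tfrac12\|x_r\|^2+W(0,r)\le\tfrac12\|x_0\|^2+\tau_r\|y^0\|^2. \tag{4}$$

A *run* is a sequence generated by (1) with $1\ge\lambda_0\ge\lambda_1\ge\cdots$ and $\tau_k\to\infty$. A finite piece of such an iteration can always be continued into a run by freezing the parameter.

A *fine family* is a sequence of runs, numbered by $j$, whose starting points are bounded and whose first parameters $\lambda_0$ tend to $0$. We omit $j$ from the notation. The indices $p,r,\kappa$ may depend on $j$, and limits and $o(1)$ refer to $j\to\infty$. By (4), the iterates and $W$ are bounded as long as $\tau_k$ is.

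We shall twice use Abel's inequality: $\sum_{p\le k<r}\lambda_kc_k$ lies between $\lambda_p$ times the least and $\lambda_p$ times the greatest of the partial sums of $c_p+c_{p+1}+\dots+c_{r-1}$, the empty sum included.

### 3.1. An upper estimate

The minimizers in (2) may be very irregular. Convexity of $G$ allows us to smooth them without touching the operators. Trigonometric polynomials may have arbitrary real frequencies.

**LEMMA 1:** *Let $E(v)<\infty$ and $\varepsilon>0$. There are $v'$ with $\|v'-v\|\le\varepsilon$, and trigonometric polynomials $\alpha,\beta:\mathbb R\to X$, such that $(e^{-tR}v',\alpha(t),\beta(t))\in G$ for all $t$, and the mean value of $q(\alpha,\beta)$ is at most $E(v)$.*

*Proof:* For almost every $g$, let $(a(g),b(g))$ be the unique minimizer defining $E_0(gv)$. This map has a Borel graph, so it is measurable, and it is square integrable.

Let $\rho(g)=c_N(n+\operatorname{tr}g)^N$ be normalized to a probability density on $\mathbb T$. It concentrates at $I$ as $N\to\infty$. So $v'=\int\rho(g')g'v\,dg'$ is within $\varepsilon$ of $v$ for large $N$. Put

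$$(\tilde a,\tilde b)(g)=\int\rho(g')\,(a,b)(gg')\,dg'=\int\rho(g^{\top}g')\,(a,b)(g')\,dg'.$$

The first expression and the convexity of $G$ show that $(gv',\tilde a(g),\tilde b(g))\in G$. With Jensen's inequality it also gives $\int q(\tilde a,\tilde b)\,dg\le E(v)$. The second expression is a polynomial in the entries of $g$. Take $(\alpha,\beta)(t)=(\tilde a,\tilde b)(e^{-tR})$. ∎

**LEMMA 2:** *In a fine family, let $p\le r$ with $\tau_r$ bounded. For every $v\in\operatorname{dom}E$,*

$$\tfrac12\|\xi_r-v\|^2-\tfrac12\|\xi_p-v\|^2+W(p,r)\le(\tau_r-\tau_p)E(v)+o(1).$$

*Proof:* Take $v',\alpha,\beta$ from Lemma 1 and put $u(s)=e^{-sR}v'$, so that $\dot u=-\alpha-\beta$. Define

$$V(s,w)=\tfrac12\|w-u(s)\|^2,\quad F(s,w)=\langle\alpha(s),w-u(s)\rangle,\quad H(s,w)=\langle\beta(s),w-u(s)\rangle .$$

Then $\partial_sV=F+H$ and $V(t_k,x_k)=\frac12\|\xi_k-v'\|^2$. The constants in $O(\cdot)$ below depend only on $u,\alpha,\beta$ and on the bound for the iterates.

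Consider one step, written $x\to z\to x^+$ without the index $k$. We test $A$ at time $t$ and $B$ half a step later, at $t'=t+\lambda/2$. By (3),

$$V(t,z)-V(t,x)+\tfrac12\lambda^2\|a\|^2\le-\lambda F(t,z),$$
$$V(t',x^+)-V(t',z)+\tfrac12\lambda^2\|b\|^2\le-\lambda H(t',x^+).$$

Since $z=x^++\lambda b$, we also have

$$V(t',z)-V(t,z)+V(t+\lambda,x^+)-V(t',x^+)=\int_t^{t+\lambda}(F+H)(s,x^+)\,ds+\lambda\int_t^{t'}\langle\alpha+\beta,b\rangle\,ds .$$

We add these three relations, and from here on $\alpha,\beta$ are evaluated at $t$. The midpoint rule for $H$ and the trapezoidal rule for $F$ give

$$\int_t^{t+\lambda}(F+H)(s,x^+)\,ds=\lambda H(t',x^+)+\tfrac\lambda2\big[F(t,x^+)+F(t+\lambda,x^+)\big]+O(\lambda^3).$$

The remaining integral term is $\frac12\lambda^2\langle\alpha+\beta,b\rangle+O(\lambda^3\|b\|)$. Moreover,

$$F(t,z)=\tfrac12\big[F(t,x)+F(t,x^+)\big]+\tfrac\lambda2\langle\alpha,b-a\rangle .$$

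The cross term $\langle\alpha,b\rangle$ therefore cancels, and we obtain

$$\begin{aligned}V(t+\lambda,x^+)-V(t,x)+2\lambda^2q(a,b)\le{}&\tfrac\lambda2\big[F(t+\lambda,x^+)-F(t,x)\big]\\&+\tfrac12\lambda^2\big[\langle\alpha,a\rangle+\langle\beta,b\rangle\big]+O\big(\lambda^3(1+\|b\|)\big).\end{aligned}$$

Now

$$\tfrac12\big[\langle\alpha,a\rangle+\langle\beta,b\rangle\big]=q(a,b)+q(\alpha,\beta)-q(a-\alpha,b-\beta).$$

The last term absorbs the error in $\|b\|$, because $C\lambda^3\|b-\beta\|\le\frac14\lambda^2\|b-\beta\|^2+C^2\lambda^4$.

Let $\bar q\le E(v)$ be the mean of the trigonometric polynomial $q(\alpha,\beta)$, and let $Q$ be a bounded primitive of $q(\alpha,\beta)-\bar q$. Then

$$\lambda^2q(\alpha,\beta)=\lambda^2\bar q+\lambda\big[Q(t+\lambda)-Q(t)\big]+O(\lambda^3).$$

With the bounded numbers $\theta_k=\frac12F(t_k,x_k)+Q(t_k)$, we have proved

$$\tfrac12\|\xi_{k+1}-v'\|^2-\tfrac12\|\xi_k-v'\|^2+\lambda_k^2q_k\le\lambda_k^2E(v)+\lambda_k(\theta_{k+1}-\theta_k)+O(\lambda_k^3).$$

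Sum from $p$ to $r-1$. The terms in $\theta$ contribute $O(\lambda_0)$ by Abel's inequality, and the errors contribute $O(\lambda_0\tau_r)$. Replacing $v'$ by $v$ changes the left-hand side by at most $\varepsilon\|\xi_r-\xi_p\|$, and $\varepsilon$ is arbitrary. ∎

### 3.2. A lower estimate

**LEMMA 3:** *In a fine family, let $p<r$ with $\tau_r$ bounded and $\tau_r-\tau_p\to h>0$. Along a subfamily there are indices $\kappa\in[p,r]$ such that $\xi_\kappa\to\eta$ and*

$$hE(\eta)\le\liminf W(p,r)<\infty ,$$

*the lower limit being taken over the whole family.*

*Proof:* Pass to a subfamily on which $W(p,r)$ tends to its lower limit $hc$. Let $\Omega$ be the compact set of all limits, along further subfamilies, of points $x_\kappa$ with $p\le\kappa\le r$. Since $E$ is lsc and invariant under the compact group $\mathbb T$, it suffices to find, for each $c'>c$, a point $\eta\in\Omega$ with $E(\eta)\le c'$.

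A *motion* on $[0,\ell]$ is an absolutely continuous curve $x$ in $\Omega$, together with $a,b\in L^2$, such that $a\in Ax$, $b\in Bx$ and $\dot x=-a-b$ a.e. Its *cost* is $\frac1\ell\int_0^\ell q(a,b)$. A motion satisfies $x(t)=U(t)x(0)$. By Ascoli's theorem and Proposition 1.2, motions of bounded cost converge along a subsequence to a motion, whose cost is at most the lower limit of the costs.

*a) For every $\ell$ there is a motion on $[0,\ell]$ of cost at most $c'$.*

Cut $[p,r)$ into consecutive minimal blocks with $\sum\lambda_k\ge\ell$, and a remainder. Suppose that every block satisfies $\sum\lambda_k(q_k-c')\ge0$. Then all partial sums of $\lambda_k(q_k-c')$ starting at $p$ are at least $-c'(\ell+1)$. Abel's inequality gives

$$W(p,r)-c'(\tau_r-\tau_p)\ge-c'(\ell+1)\lambda_0 .$$

This is false for large $j$, since the left-hand side tends to $h(c-c')<0$. So some block has $\sum\lambda_kq_k\le c'(\ell+\lambda_0)$.

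On this block, interpolate $x_k$ affinely and $a_k,b_k$ by step functions in the time $t_k$, shifted to start at $0$. These functions satisfy $\dot x=-a-b$, with $a,b$ bounded in $L^2$. The step functions with values $z_k$ and $x_{k+1}$ differ from $x$ by $O(\sqrt{\lambda_0})$. The same compactness argument yields the required motion.

*b) For every $\ell$ there is such a motion starting in $K$.*

Take a motion on $[0,(N+N^2)\ell]$ of cost at most $c'$. One of its last $N^2$ pieces of length $\ell$ has cost at most $c'(1+1/N)$. By Proposition 2.2, the distance from the starting point of this piece to $K$ tends to $0$ as $N\to\infty$. In the limit we get a motion of cost at most $c'$ starting at some $\eta_\ell\in K\cap\Omega$. It equals $e^{-tR}\eta_\ell$, so $a+b=Rx$ a.e., and

$$\frac1\ell\int_0^\ell E_0(e^{-tR}\eta_\ell)\,dt\le c'.$$

*c) Passage to the mean.*

Let $\eta$ be a cluster point of $\eta_\ell$ as $\ell\to\infty$. For every Lipschitz function $\psi\le E_0$, the last inequality and Weyl's theorem give $\int\psi(g\eta)\,dg\le c'$. As $E_0$ is an increasing limit of nonnegative Lipschitz functions, $E(\eta)\le c'$. ∎

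## 4. MAIN CONVERGENCE RESULT

**THEOREM 1:** *Consider a fine family whose starting points converge to $x\in X$.*

1. *If $x\in\mathcal D$, then for every $T>0$,*
$$\max_{\tau_k\le T}\big\|x_k-e^{-t_kR}\,\Gamma(\tau_k)x\big\|\to0 .$$
2. *For arbitrary $x$, there are a subfamily and a point $v\in\mathcal D$ such that, for all $0<\sigma<T$,*
$$\max_{\sigma\le\tau_k\le T}\big\|x_k-e^{-t_kR}\,\Gamma(\tau_k)v\big\|\to0. \tag{5}$$
3. *Whenever (5) holds for all $0<\sigma<T$, we also have*
$$\sum_{\sigma\le\tau_k<T}\lambda_k^2q_k\to\int_\sigma^TE(\Gamma(\tau)v)\,d\tau .$$
4. *Suppose that $A+B$ is maximal, that $x\in\overline{D(A+B)}$, and that the parameter is constant in each run. Then (5) holds for the whole family with $v=\Pi x$. Thus, as $\lambda\to0$ and $k\lambda^2\to\tau>0$,*
$$e^{k\lambda R}\big[(I+\lambda B)^{-1}(I+\lambda A)^{-1}\big]^kx\to\Gamma(\tau)\Pi x .$$

*Proof:* We first prove that if $p\le r$, $\tau_p\to\sigma$ and $\tau_r\to\tau$, then

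$$\limsup\|\xi_r-\Gamma(\tau-\sigma)u\|\le\limsup\|\xi_p-u\|\qquad\text{for all }u\in\mathcal D. \tag{6}$$

By density we may assume $E(u)<\infty$. If $\tau=\sigma$, Lemma 2 gives (6). Otherwise, we may pass to a subfamily on which $\xi_p\to\xi$ and $\xi_r\to\xi'$.

Fix $N$, put $h=(\tau-\sigma)/N$, and define $u_0=u$ and $u_i=(I+h\partial E)^{-1}u_{i-1}$. The values $E(u_i)$ are nonincreasing. The subgradient inequality gives, for every $\eta$,

$$\tfrac12\|\eta-u_i\|^2-\tfrac12\|\eta-u_{i-1}\|^2\le\langle u_{i-1}-u_i,\eta-u_i\rangle\le hE(\eta)-hE(u_i). \tag{7}$$

Choose $p=p_0<\dots<p_N=r$ with $\tau_{p_i}\to\sigma+ih$. By $N$ applications of Lemma 3, a subfamily has indices $\kappa_i\in[p_{i-1},p_i]$ such that

$$\xi_{\kappa_i}\to\eta_i\quad(1\le i\le N),\qquad h\sum_{i=1}^NE(\eta_i)\le W(p,r)+o(1). \tag{8}$$

Put $\kappa_0=p$ and $\kappa_{N+1}=r$. For $0\le i\le N$, apply Lemma 2 between $\kappa_i$ and $\kappa_{i+1}$ with $v=u_i$. Add these inequalities, and use (7) with $\eta=\eta_i$ at each change of test point:

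$$\begin{aligned}\tfrac12\|\xi'-u_N\|^2-\tfrac12\|\xi-u\|^2\le{}&\Big[h\sum_{i=1}^NE(\eta_i)-W(p,r)\Big]\\&+\sum_{i=0}^N(\tau_{\kappa_{i+1}}-\tau_{\kappa_i})E(u_i)-h\sum_{i=1}^NE(u_i)+o(1).\end{aligned}$$

The bracket is at most $o(1)$ by (8). Between $p_{i-1}$ and $p_i$ the test point is $u_{i-1}$ or $u_i$. So the first sum on the second line is at most $h\sum_{i=1}^NE(u_{i-1})+o(1)$. Hence

$$\tfrac12\|\xi'-u_N\|^2\le\tfrac12\|\xi-u\|^2+hE(u).$$

Letting $N\to\infty$ and using Proposition 1.3 proves (6).

1. Take $p=0$ and $u=x$ in (6). Then $\xi_r\to\Gamma(\tau)x$ along any subfamily and any indices with $\tau_r\to\tau$. Since $\Gamma(\cdot)x$ is continuous, this is the stated uniform convergence.

2. Apply Lemma 3 on the slow time intervals $[0,1/m]$ and extract diagonally. We obtain indices $\kappa_m$ with $\tau_{\kappa_m}\to\sigma_m\le1/m$ and $\xi_{\kappa_m}\to\eta_m\in\operatorname{dom}E$. By (4) the $\eta_m$ have a cluster point $v\in\mathcal D$. If $\tau_r\to\tau>0$, then (6) gives $\xi_r\to\Gamma(\tau-\sigma_m)\eta_m$ for every large $m$. This limit does not depend on $m$, so it equals $\Gamma(\tau)v$. This proves (5).

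3. Put $\zeta(\tau)=\Gamma(\tau)v$, and let $\tau_p\to s>0$ and $\tau_r\to s+h$. Lemma 2 with the test point $\zeta(s)$ gives $\limsup W(p,r)\le hE(\zeta(s))$. By (5), the point $\eta$ of Lemma 3 lies in $\zeta([s,s+h])$, so $\liminf W(p,r)\ge hE(\zeta(s+h))$. Add these bounds over a fine partition of $[\sigma,T]$, and use the monotonicity of $E(\zeta)$.

4. For fixed $t$ and $p=\lfloor t/\lambda\rfloor$, Proposition 1.4 gives $\xi_p\to e^{tR}U(t)x$, while $\tau_p\to0$. By Proposition 2.2, $e^{tR}U(t)x\to\Pi x$ as $t\to\infty$. Letting $t$ grow slowly enough with $j$, we get indices $p$ with $\tau_p\to0$ and $\xi_p\to\Pi x$. Since $\Pi x\in\mathcal D$ by Proposition 3.3, we conclude by (6). ∎

*Remarks:*

1. Part 3 shows that $E$ can be read from the iterates, since $4\lambda_k^2q_k=\|x_k-z_k\|^2+\|z_k-x_{k+1}\|^2$. In slow time, the method performs a steepest descent on the mean square of its own rescaled steps.

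2. If $A$ and $B$ are both subdifferentials, the flow is stationary. Indeed, for a subdifferential, $a\in Ax$, $a'\in Ax'$ and $\langle a-a',x-x'\rangle=0$ imply $a'\in Ax$. The proof of Proposition 3.1 then shows that $\mathcal D=S$ and that all solutions have the same multipliers. Nontrivial flows arise from saddle-point problems, as in the next example.

*Application: a Lagrangian restricted to a hyperplane*

Let $J$ be a skew matrix on $\mathbb R^d$ and let $\phi:\mathbb R^d\to[0,\infty)$ be convex and $C^1$. Write $\chi$ for indicator functions. On $X=\mathbb R^d\times\mathbb R$, put

$$A(u,s)=\big(Ju+s\nabla\phi(u),\ -\phi(u)+\partial\chi_{\mathbb R_+}(s)\big),\qquad B=\partial\chi_L,\quad L=\{s=0\}. \tag{9}$$

The operator $A$ is the sum of a skew linear map and the saddle operator of $s\phi(u)$, so it is maximal monotone [15]. The sum $(A+B)(u,0)=\{Ju\}\times\mathbb R$ is maximal and does not depend on $\phi$. Here $K=L$, $R=J$ on $L$, and

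$$E(u,0)=\tfrac14\|Ju\|^2+\tfrac12\int_{\mathbb T}\phi(gu)^2\,dg .$$

For $x_k=(u_k,0)$, iteration (1) reads

$$u_{k+1}+\lambda_kJu_{k+1}+\lambda_k^2\,\phi(u_{k+1})\nabla\phi(u_{k+1})=u_k. \tag{10}$$

When $J=0$, this is exactly the proximal point method for $\frac12\phi^2$ with steps $\lambda_k^2$. The same sum $A+B$ thus carries many different slow flows, according to how it is split.

## 5. MORE ON THE CHOICE OF THE PARAMETERS

Call a nonincreasing positive sequence $\lambda_k\to0$ *admissible* if iteration (1), started at any index and from any point, converges to a point of $\overline S$.

**THEOREM 2:**

1. *An admissible sequence exists if and only if $S^*\ne\emptyset$ or $R$ vanishes on $\mathcal D$. If $S^*\neq\emptyset$, it can be chosen so that all limits lie in $S^*$.*
2. *If $A+B$ is maximal, then $S$ is closed, and $R$ vanishes on $\mathcal D$ if and only if all trajectories of $\dot x+(A+B)x\ni0$ converge.*

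*Proof:*

1. *Sufficiency.* Put $h_i=1$ if $S^*\ne\emptyset$, and $h_i=2^{-i}$ otherwise. The sequence will consist of blocks, the $i$-th being made of $h_i/\mu_i^2$ steps with a constant parameter $\mu_i$. We choose $\mu_i\downarrow0$, with $h_i/\mu_i^2$ an integer, so small that the following hold whenever block $i$ starts at a point $x$ with $\|x\|\le i$. Both clocks are counted from the start of the block.

   (a) If $u\in\mathcal D$ and $\|x-u\|\le1$, all iterates of the block satisfy $\|x_k-e^{-t_kR}\Gamma(\tau_k)u\|\le\|x-u\|+2^{-i}$.

   (b) The last iterate is within $2^{-i}$ of $\mathcal D$.

   Such a choice is possible. Otherwise, for fixed $i$, counterexamples with parameters tending to $0$ would form a fine family. After extracting convergent $x$, $u$ and $\tau_k$, this would contradict (6) or Theorem 1.2.

   Start the iteration anywhere. By (4), its norm at the start of block $i$ is $O(\sqrt i)$, hence at most $i$ for large $i$. For large $i$, property (b) gives $u\in\mathcal D$ within $2^{1-i}$ of that iterate. Apply (a) to the blocks $i,i+1,\dots$ in turn, using that $\Gamma$ commutes with $\mathbb T$. With the clocks counted from the start of block $i$, all later iterates satisfy
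$$\|x_k-e^{-t_kR}\Gamma(\tau_k)u\|\le2^{2-i}.$$

   If $S^*\ne\emptyset$, the comparison points converge to a point of $S^*\subset\ker R$, by Propositions 1.3 and 3.2. In the other case $R$ vanishes on $\mathcal D$, so $\mathcal D=\overline S$ by Proposition 3.2. The comparison points then converge in $\overline S$ because $\tau_k$ has a finite limit. Since $i$ is arbitrarily large, $x_k$ converges to a point of the closed set $S^*$, respectively $\overline S$.

   *Necessity.* Assume that $S^*=\emptyset$ and that $Ru\neq0$ for some $u\in\mathcal D$. Let $\lambda_k\downarrow0$.

   Suppose $\sum\lambda_k^2=\infty$ and $x_k\to x$. The tails of the sequence form a fine family. Theorem 1.2 gives a trajectory of $\Gamma$ contained in the orbit $\mathbb Tx$. Then $E$ is constant along it, so it rests at a minimizer of $E$. This contradicts $S^*=\emptyset$.

   Suppose $\sum\lambda_k^2<\infty$, and start from $u$ at index $j$. The total slow time tends to $0$ as $j\to\infty$. Theorem 1.1, applied to arbitrary finite pieces, gives $\sup_k\|\xi_k-u\|\to0$. For large $j$ we thus have $\|Rx_k\|=\|R\xi_k\|\ge\frac12\|Ru\|$ for all $k$. So $x_k$ does not converge to a point of $\overline S\subset\ker R$.

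2. The zeros of a maximal monotone operator form a closed set. As $K\subset\mathcal D$ and $R$ vanishes on $K^\perp$, the matrix $R$ vanishes on $\mathcal D$ if and only if $R=0$. By Proposition 2, this is equivalent to the convergence of all trajectories. ∎

These admissible sequences are instances of the two-step algorithm of [12], with finitely many inner iterations. The proof does not require $(P_\lambda)$ to be solvable.

The obstruction can be seen in (9). Take $d=3$, $Ju=(-u^2,u^1,0)$ and $\phi(u)=\exp(-u^3)$, where superscripts denote coordinates. By (10),

$$u^3_{k+1}=u^3_k+\lambda_k^2\exp(-2u^3_{k+1}),$$

so the third coordinate converges if and only if $\sum\lambda_k^2<\infty$. The norm of $(u^1,u^2)$ is multiplied at each step by $(1+\lambda_k^2)^{-1/2}$. If it is initially nonzero, it tends to $0$ if and only if $\sum\lambda_k^2=\infty$. From such a point, *no positive sequence of parameters, monotone or not, makes (1) converge to a solution* of this solvable problem in $\mathbb R^4$.

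When an admissible sequence exists, it depends on the problem, and one may hope to find it by a test. Call a *rule* any family of functions giving $\lambda_k>0$ in terms of $x_0,z_0,x_1,\dots,z_{k-1},x_k$. Rules include all sequences fixed in advance and all deterministic tests on residuals or multipliers.

**THEOREM 3:** *For every rule in $\mathbb R^5$ there are a problem (P) and a starting point for which the iteration does not converge to a solution. The problem can be chosen so that $A+B$ is maximal, $S$ is compact, $S^*\neq\emptyset$, and $(P_\lambda)$ is solvable for every $\lambda>0$.*

*Proof:* The problems are products of three factors.

In the first factor, $w\in\mathbb R^2$, the operator $A$ is the quarter turn, $B=0$ and $w_0\neq0$. As above, $w_k\to0$ forces $\sum\lambda_k^2=\infty$.

In the second, $\omega\in\mathbb R$, $A\omega=\omega+1$, $B\omega=-1$ and $\omega_0=0$. Here $\omega_{k+1}=(\omega_k+\lambda_k^2)/(1+\lambda_k)$, so $\omega_k\to0$ forces $\lambda_k\to0$.

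In the third, $(u,s)\in\mathbb R^2$, we start at $(0,0)$ and take $B=\partial\chi_{\{s=0\}}$. Let $f_\pm$ be continuous concave functions on $[0,\infty)$, vanishing at $0$, with slopes in $[1,8]$. Let $A$ be the saddle operator [15] of

$$\mathcal L(u,s)=\tfrac{1+u}2f_+(s)+\tfrac{1-u}2f_-(s),\qquad |u|\le1,\ s\ge0 .$$

Then $A+B$ is the normal cone to $[-1,1]\times\{0\}$. A step from $(u_k,0)$ passes through $(u_{k+1},s_k)$, where $s_k/\lambda_k$ is a supergradient of $\mathcal L(u_{k+1},\cdot)$ at $s_k$. Hence

$$\lambda_k\le s_k\le8\lambda_k,\qquad u_{k+1}=\operatorname{Proj}_{[-1,1]}\Big(u_k-\tfrac12\lambda_k(f_+-f_-)(s_k)\Big). \tag{11}$$

In every such product, $A+B$ is maximal and $S$ is the segment $w=0$, $\omega=0$, $s=0$, $|u|\le1$. Compactness of $S$ and closedness of the graphs give $S^*\ne\emptyset$. For fixed $\lambda$, the step has a fixed point in each factor; in the third it maps a segment continuously into itself. So $(P_\lambda)$ is solvable.

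Suppose that the rule succeeds on all these problems. We construct piecewise affine pairs $f_\pm$ such that, at stage $i$, $(f_+-f_-)(s)=d_is$ near $0$, with $d_i=(-1/2)^i$. At stage $0$ we take $f_+=2s$ and $f_-=s$.

At stage $i$, success of the rule gives $\lambda_k\to0$ and $\sum\lambda_k^2=\infty$. By (11), for large $k$ the point $u_k$ moves towards $-\operatorname{sign}d_i$ by at least $\frac12|d_i|\lambda_k^2$ per step, until it reaches this endpoint and stays there. Choose $k_i$, larger than the indices chosen before, with $u_{k_i}=-\operatorname{sign}d_i$. Put

$$\varepsilon=\tfrac12\min(1,\lambda_0,\dots,\lambda_{k_i}),\qquad\delta=\tfrac32|d_i| .$$

If $d_i>0$, add $\delta\min(s,\varepsilon)$ to $f_+$ and $\delta\min(2s,\varepsilon)$ to $f_-$. If $d_i<0$, exchange the roles. This produces $d_{i+1}=-d_i/2$. For $s>\varepsilon$, it adds a constant to $\mathcal L$, so $A$ is unchanged there. As $s_k\ge\lambda_k$, the rule generates the same iterates up to $k_i$.

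The slopes never exceed $2+\sum_{i\ge0}3\cdot2^{-i}=8$, and the functions converge uniformly to a pair $f_\pm$ of the required kind. The numbers $\varepsilon$ do not increase from one stage to the next. So the limit problem has the same iterates as stage $i$ up to $k_i$, for every $i$. For this problem $u_{k_i}$ alternates between $-1$ and $1$, a contradiction. ∎

## 6. APPLICATION TO DECOMPOSITION METHODS

Let $A_1,\dots,A_m$ be maximal monotone and let their sum have a zero. The parallel method

$$x_{k+1}=\frac1m\sum_{i=1}^m(I+\lambda_kA_i)^{-1}x_k \tag{12}$$

is iteration (1) in Pierra's product space [14], as in [12, section 6]. We give $X^m$ the inner product $\frac1m\sum\langle x_i,x_i'\rangle$ and take $A=A_1\times\dots\times A_m$ and $B=\partial\chi_L$, where $L$ is the diagonal.

The values of $A+B$ are invariant under $L^\perp$, so monotonicity forces $D(M)\subset L$. Thus $R$ acts on $L$, which we identify with $X$, and (2) becomes

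$$E_0(x)=\tfrac14\|Rx\|^2+\min\Big\{\frac1{2m}\sum_{i=1}^m\|a_i-Rx\|^2:\ a_i\in A_ix,\ \frac1m\sum_{i=1}^ma_i=Rx\Big\}.$$

Theorems 1 and 2 apply to (12). When $R=0$, the method drifts along the closure of the solution set by steepest descent on half the least variance of the local multipliers $a_i$.

The gradient structure is lost if three resolvents are applied in sequence. Let $A_1,A_2,A_3$ be skew matrices with sum $0$, so that every point is a solution. Then

$$(I+\lambda A_1)(I+\lambda A_2)(I+\lambda A_3)=I+\lambda^2Z+O(\lambda^3),\qquad Z=A_1A_2-(A_1+A_2)^2 .$$

The $k$-th power of the inverse of this product tends to $e^{-\tau Z}$ as $\lambda\to0$ and $k\lambda^2\to\tau$. The skew part of $Z$ is $\frac12(A_1A_2-A_2A_1)$, which can be nonzero in $\mathbb R^3$.

## 7. CONCLUSION

In finite dimension and for small nonincreasing parameters, partial regularization has two time scales. After a transient, the iterates rotate rigidly in the time $\sum\lambda_k$ and descend the convex function $E$ in the time $\sum\lambda_k^2$. The rotation is inherited from $A+B$, while $E$ depends on the splitting. Together they decide whether the parameters can be chosen so as to avoid averaging.

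Theorem 1 gives no rate. Outside the cases of its parts 1 and 4, it identifies the initial value of the slow trajectory only along subfamilies. The proofs use compactness throughout, and we do not know which form the result takes in Hilbert space.

## REFERENCES

[1] H. ATTOUCH, M.-O. CZARNECKI and J. PEYPOUQUET, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim. 21*, 2011, pp. 149-173.

[2] J.-B. BAILLON, P. L. COMBETTES and R. COMINETTI, Asymptotic behavior of compositions of under-relaxed nonexpansive operators, *J. Dyn. Games 1*, 2014, pp. 331-346.

[3] H. H. BAUSCHKE, P. L. COMBETTES and S. REICH, The asymptotic behavior of the composition of two resolvents, *Nonlinear Anal. 60*, 2005, pp. 283-301.

[4] H. BREZIS, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[5] H. BREZIS and P. L. LIONS, Produits infinis de résolvantes, *Israel J. Math. 29*, 1978, pp. 329-345.

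[6] R. E. BRUCK, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal. 18*, 1975, pp. 15-26.

[7] C. M. DAFERMOS and M. SLEMROD, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal. 13*, 1973, pp. 97-106.

[8] E. B. DAVIES, Markovian master equations, *Comm. Math. Phys. 39*, 1974, pp. 91-110.

[9] J. ECKSTEIN and B. F. SVAITER, A family of projective splitting methods for the sum of two maximal monotone operators, *Math. Program. 111*, 2008, pp. 173-199.

[10] P. L. LIONS, Une méthode itérative de résolution d'une inéquation variationnelle, *Israel J. Math. 31*, 1978, pp. 204-208.

[11] H. LU, An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems, arXiv:2001.08826.

[12] P. MAHEY and PHAM DINH TAO, Partial regularization of the sum of two maximal monotone operators, *RAIRO Modél. Math. Anal. Numér. 27*, 1993, pp. 375-392.

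[13] G. B. PASSTY, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl. 72*, 1979, pp. 383-390.

[14] G. PIERRA, Decomposition through formalization in a product space, *Math. Program. 28*, 1984, pp. 96-115.

[15] R. T. ROCKAFELLAR, Monotone operators associated with saddle-functions and minimax problems, *Proc. Sympos. Pure Math. 18*, part 1, 1970, pp. 241-250.

[16] M. ROSCA, Y. WU, B. DHERIN and D. G. T. BARRETT, Discretization drift in two-player games, *ICML*, 2021, arXiv:2105.13922.

[17] S. L. SMITH, B. DHERIN, D. G. T. BARRETT and S. DE, On the origin of implicit regularization in stochastic gradient descent, *ICLR*, 2021.
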